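# Asymptotically Optimal Rigid Network Design Via Template Replication

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to choose at most $\kappa$ edges on $n$ given points, with every pair admissible, so that the network is rigid and its rigidity Gramian is as large as possible. Shames and Summers obtained a factor $1-1/e$ for the gain in log-determinant over a minimally rigid graph fixed beforehand. The guarantees of general experimental design algorithms lose a constant factor when $\kappa=O(n)$. In every fixed dimension $d$, we give a deterministic polynomial-time algorithm for which the geometric mean of the nonzero Gramian eigenvalues is at least $1-o(1)$ times the global optimum as $n\to\infty$. This holds uniformly over all affinely spanning configurations and all feasible budgets, including the minimally rigid one. For the trace of the pseudoinverse we obtain a factor $1+o(1)$, provided that, for some fixed $\theta>0$, we have $\kappa\ge(d+\theta)n$ and the configuration is $\theta$-far from flat. The proof uses compactness and gives no rate of convergence.

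**Index Terms**—Network problems, rigidity, experimental design, approximation algorithms

## 1 Introduction

The accuracy of distance-based localization and formation control depends on which distances are measured. To first order, this dependence is described by the rigidity Gramian. For a rigid network of $n$ nodes in $\mathbb R^d$, this matrix has $\rho=dn-d(d+1)/2$ nonzero eigenvalues. Their product governs the volume of the error ellipsoid, and the sum of their reciprocals governs the total variance.

Shames and Summers [1, Problem 1] asked for a rigid network that optimizes such a metric using at most $\kappa$ edges of the complete graph. They first build a minimally rigid graph and then add edges greedily. Their Theorem 5 states that both metrics are submodular during the second stage, so that greedy selection achieves a fraction $1-1/e$ of the best gain available in that stage [2]. This does not compare the output with the optimal network, and Example 1 below shows that the first stage can cause an unbounded loss. Moreover, their proof for the variance metric squares a matrix inequality, which is not valid in general. The analogous claim for Laplacians was withdrawn in [3].

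Guarantees against the global optimum come from experimental design, where the two metrics are called the D- and A-criteria. They are expressed through the *efficiency*, which equals $1$ for an optimal design (Definition 1). Even when repeated measurements are allowed, the best general bounds known to us are

$$\Big(\frac{\kappa!}{(\kappa-\rho)!\,\kappa^\rho}\Big)^{1/\rho}\ \text{ for D},\qquad \frac{\kappa-\rho+1}{\kappa}\ \text{ for A};$$

see [4], [5], [6], [7]. The first tends to $1/e$ at $\kappa=\rho$. At $\kappa=2\rho$ they tend to $2/e$ and $1/2$. Efficiency tending to $1$ is known when $\kappa/\rho\to\infty$ [8], [9]. For arbitrary vectors and $\kappa=\rho$, achieving D-efficiency above a certain constant less than $1$ is NP-hard [10].

In this paper we show that no constant loss is needed for rigid networks. In fixed dimension, with all pairs admissible, one polynomial-time algorithm has D-efficiency $1-o(1)$ for every budget and every spanning configuration. Its counterpart has A-efficiency $1-o(1)$ when the budget has linear slack and the configuration is bounded away from flat (Theorem 2). Under these conditions, a polynomial-time $(1-\varepsilon)$-approximation therefore exists for every $\varepsilon>0$. The algorithm designs the whole network and does not retain a prescribed first-stage graph. The result concerns approximability: we obtain no bound on how large $n$ must be, and we do not propose the algorithm for practical use.

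The idea is to cover the points with copies of a small template network. A good template exists because an optimal network for one instance can serve as a template for much larger, similar instances. This step is modeled on Alon's observation that every bounded-degree graph resembles one of bounded size [11, Proposition 5.9]. The difficulty is that both metrics are singular: moving the nodes slightly can destroy rigidity, and there may be no spare edge with which to restore it. We handle this with a geometric stiffness inequality, together with rounding and pruning techniques from [6], [13], [14], [15].

Section 2 collects notation and tools. Section 3 gives the construction and proves the main theorem, and Section 4 lists open questions. The stiffness inequality is proved in the Appendix.

## 2 Preliminaries

This section defines the two metrics and records three facts from experimental design.

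### 2.1 Rigid Graph Theory

Fix $d\ge2$. The nodes $1,\dots,n$ have positions $p_i\in\mathbb Q^d$ that affinely span $\mathbb R^d$. No genericity is assumed. Let $E_c$ be the set of all pairs of nodes. The row $r_e\in\mathbb R^{dn}$ of the rigidity matrix for $e=\{i,j\}$ is defined by

$$r_e^\top u=(p_i-p_j)^\top(u_i-u_j),\qquad u=(u_1,\dots,u_n)\in\mathbb R^{dn}.$$

For weights $x\in[0,1]^{E_c}$, the *rigidity Gramian* is $X(x)=\sum_e x_er_er_e^\top$. We write $|x|=\sum_e x_e$, identify an edge set with its indicator vector, and list eigenvalues $\lambda_i$ in decreasing order.

Every $X(x)$ vanishes on the space of trivial motions

$$T=\{(\Omega p_i+t)_i:\ \Omega^\top=-\Omega,\ t\in\mathbb R^d\},$$

which has dimension $d(d+1)/2$. Following the rank constraint in [1], we call $x$ *rigid* if $X(x)$ has rank $\rho=\dim T^\perp$.

**Definition 1 (Cost and Efficiency).** *Let $g(y)=-\log y$ in case D and $g(y)=1/y$ in case A. The cost of $x$ is*

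$$J(x)=\sum_{i=1}^{\rho}g\big(\lambda_i(X(x))\big),$$

*with $J(x)=\infty$ if $x$ is not rigid. For $\rho\le\kappa\le|E_c|$, let $J^*$ be the least cost of an edge set of size at most $\kappa$. The efficiency of an edge set $E$ is $\exp((J^*-J(E))/\rho)$ in case D and $J^*/J(E)$ in case A.*

Thus $-J$ is the function $f_2$ of [1, Theorem 5] in case D, and the function $f_1$ in case A. The D-efficiency is a ratio of geometric means of eigenvalues. In both cases $g$ is decreasing and

$$-y\le-\log y\le g(y)\le 1/y. \tag{1}$$

### 2.2 Rounding and Pruning

Large budgets are covered by the following result, which we specialize to the vectors $r_e\in T^\perp$.

**Theorem 1 ([8, Theorem 1.4]).** *Let $0<\varepsilon\le1/3$ and $5\rho/\varepsilon^2\le\kappa\le|E_c|$. In either case, a deterministic polynomial-time algorithm finds at most $\kappa$ distinct edges with efficiency at least $1/(1+8\varepsilon)$.*

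For rigid $x$, put $\ell_e=r_e^\top X(x)^\dagger r_e$ and

$$\mu(x)=\sum_e x_e\big(1+(1-x_e)\ell_e\big).$$

Since $\sum_e x_e\ell_e=\rho$, we have $\mu(x)\le|x|+\rho$. For a rigid edge set $S$, we have $\mu(S)=|S|$.

The next lemma is a deterministic form of the determinantal sampling of [13], which builds on [6].

**Lemma 1.** *Given rigid rational weights $x$ and an integer $a>0$, a polynomial-time procedure $\mathrm{Round}(x,a)$ returns a rigid set $S\supseteq\{e:x_e=1\}$ with*

$$J(S)+a|S|\le J(x)+a\mu(x)+1.$$

*Proof.* Regard $X(x)$ as an operator on $T^\perp$, and let $P(x)$ be its determinant. Write $x^{e\to t}$ for $x$ with coordinate $e$ set to $t$. Consider the three polynomials

$$P(x),\qquad \operatorname{tr}\operatorname{adj}X(x),\qquad \sum_f x_fP(x^{f\to1}).$$

They are nonnegative on $[0,1]^{E_c}$. They are affine in each coordinate because each $r_er_e^\top$ has rank at most one. For rigid $x$, the second equals $P(x)\operatorname{tr}X(x)^{-1}$, and the third equals $P(x)\mu(x)$ by the matrix determinant lemma.

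Take a fractional coordinate $e$. Put $w_1=x_e$, $w_0=1-x_e$ and $\pi_t=w_tP(x^{e\to t})/P(x)$, so that $\pi_0+\pi_1=1$. Let $x'$ equal $x^{e\to t}$ with probability $\pi_t$. Then $x'$ is rigid. Affinity and nonnegativity give

$$\mathbb E\operatorname{tr}X(x')^{-1}\le\operatorname{tr}X(x)^{-1},\qquad \mathbb E\,\mu(x')\le\mu(x).$$

Also,

$$\mathbb E\log P(x')-\log P(x)=\sum_t\pi_t\log(\pi_t/w_t)\ge0.$$

Hence some choice of $t$ preserves rigidity and does not increase $J+a\mu$. Fix the fractional coordinates in this way, one at a time. Apart from logarithms, all quantities are computed by rational linear algebra. Evaluating the logarithms accurately enough loses at most $n^{-2}$ in each of fewer than $n^2$ steps. □

The procedure $\mathrm{Prune}(S)$ repeatedly deletes the edge whose removal increases $J$ least, until at most $\kappa$ edges remain. Its analysis is the greedy removal argument of [14], [15].

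**Lemma 2.** *Let $S$ be rigid, $j=\max(|S|-\kappa,0)$ and $E=\mathrm{Prune}(S)$. Then $E$ is rigid, and*

$$J(E)\le J(S)+\log\binom{\kappa+j}{j}\ \text{ in case D},\qquad J(E)\le\Big(1+\frac{j}{\kappa-\rho+1}\Big)J(S)\ \text{ in case A}.$$

*Proof.* Suppose the current set has $m>\kappa$ edges and Gramian $X$. Summing over its edges gives $\sum_e(1-\ell_e)=m-\rho$, and every term is nonnegative.

Deleting $e$ multiplies $P$ by $1-\ell_e$. For some $e$ this factor is at least $(m-\rho)/m\ge(m-\kappa)/m$.

If $\ell_e<1$, deleting $e$ increases $\operatorname{tr}X^\dagger$ by $\|X^\dagger r_e\|^2/(1-\ell_e)$. The numerators sum to at most $\operatorname{tr}X^\dagger$. So some deletion multiplies the trace by at most $(m-\rho+1)/(m-\rho)$.

Multiplying these factors over $m=\kappa+1,\dots,\kappa+j$ proves both bounds. □

## 3 Rigid Network Construction

We first explain why the network must be designed as a whole. We then solve a regularized problem by replication and remove the regularization using few extra edges.

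### 3.1 Motivating Example

**Example 1.** Let $d=2$, $n=2m+1\ge7$ and $2n-3\le\kappa\le3n-7$. Place $m$ nodes near $(0,0)$, another $m$ near $(1,0)$, and an apex near $(1/2,1/2)$, all generically.

With the trace objective, the first stage of [1] scans edges by decreasing length. Since $K_{m,m}$ is generically rigid, it selects $4m-3$ edges between the clusters and then two edges at the apex.

Now let the clusters shrink to points. The limits of the rows between the clusters span at most $n-2$ dimensions. Every completion to $\kappa$ edges therefore has limiting rank at most

$$(n-2)+2+(\kappa-2n+3)\le 2n-4<\rho.$$

For comparison, take a triangle on the apex and one representative of each cluster. Join every other node to the apex and to the representative of the opposite cluster. This network has $2n-3$ edges and is still rigid in the limit. Thus the efficiency of the two-stage method tends to $0$ for both metrics, even if its second stage is solved exactly.

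### 3.2 Problem Statement

**Problem 1.** *Given $p$ and $\rho\le\kappa\le|E_c|$, minimize $J(E)$ over rigid sets $E\subseteq E_c$ with $|E|\le\kappa$.*

By enumeration, find nodes $H=\{h_0,\dots,h_d\}$ spanning a simplex of maximum volume. We call them *hubs*. Define

$$D_H=|\det(p_{h_1}-p_{h_0},\dots,p_{h_d}-p_{h_0})|,\qquad \omega(p)=D_H/\operatorname{diam}(p)^d.$$

The configuration is *$\theta$-far from flat* if $\omega(p)\ge\theta$. This requires only one well-shaped simplex, so the other nodes may be clustered arbitrarily.

We normalize the positions without changing any efficiency.

In case D, apply the affine map that sends the hubs to $0$ and the standard basis vectors. By Cramer's rule and the maximality of $H$, all coordinates then lie in $[-1,1]$. If the map has linear part $A$, each $r_e$ becomes $(I\otimes A)r_e$. This is a fixed isomorphism between the $\rho$-dimensional spans of all the rows, so it multiplies every $P(E)$ by the same positive constant.

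In case A, move $p_{h_0}$ to $0$ and scale so that $\max_i\|p_i\|_\infty=1$. This multiplies all costs by the same constant and gives $D_H\ge\omega(p)$.

In the analysis we may therefore assume

$$p_i\in[-1,1]^d,\qquad D_H\ge\theta>0, \tag{2}$$

with $\theta=1$ in case D. Then $\|r_e\|^2\le8d$, and (1) gives

$$\operatorname{tr}X(x)\le8d|x|,\qquad J(x)\ge-8d|x|. \tag{3}$$

Below, $C$ denotes a constant that may change from line to line. It depends only on $d$, $\theta$ and, where one is present, a bound $K\ge1$.

### 3.3 Solution to the Regularized Problem by Replication

For $0<\delta\le1$ and a positive semidefinite matrix $Y$, define the regularized cost

$$G_\delta(Y)=\sum_i g(\lambda_i(Y)+\delta),$$

where the sum runs over all eigenvalues. It is additive over direct sums and is stable in the following two senses.

**Lemma 3.**

1) *If each coordinate of each node of a network with $N$ nodes and $M$ edges moves by at most $1/q$, the regularized cost of its Gramian changes by at most $d\,\delta^{-3/2}\sqrt{8NM}/q$.*

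2) *Deleting $t$ rows of $Y$ and the corresponding columns changes $G_\delta(Y)$ by at most $t/\delta+\sqrt{t\operatorname{tr}Y}$.*

*Proof.* For 1), the rigidity matrix changes by at most $\sqrt{8dM}/q$ in Frobenius norm. By Mirsky's inequality [16], its vector of singular values, padded with zeros to length $dN$, changes by at most this amount in Euclidean norm. The function $s\mapsto g(s^2+\delta)$ is $\delta^{-3/2}$-Lipschitz. The Cauchy–Schwarz inequality gives the claim.

For 2), Cauchy interlacing places the new value between two partial sums of $G_\delta(Y)$. One omits the first $t$ terms and the other omits the last $t$. Since $|g(\lambda+\delta)|\le1/\delta+\sqrt\lambda$, any $t$ terms have total absolute value at most $t/\delta+\sqrt{t\operatorname{tr}Y}$. □

Partition $[-1,1]^d$ into $q^d$ cubical cells of side $2/q$. Let $n_z$ be the number of nodes in cell $z$.

**Definition 2 (Template).** *A template of resolution $q$ is a simple graph $F$ whose vertices are labeled by cells. Let $N$ be its number of vertices, $|F|$ its number of edges, and $N_z$ the number of vertices labeled $z$. The template fits $p$ if $N_z\le n_z$ for every $z$. Its Gramian $X_F$ is computed with each vertex at the center of its cell.*

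To *replicate* a template that fits, take $m=\lfloor n/N\rfloor$ disjoint copies. For each cell $z$, list the $mN_z$ vertices labeled $z$, copy by copy, and assign them cyclically to the $n_z$ nodes in that cell. Since $N_z\le n_z$, this assignment is injective on each copy. Let $E_F\subseteq E_c$ be the set of images of the edges, with duplicates merged.

Different copies may share a node. This is needed because a single remote node may be used by a large part of an optimal network.

**Proposition 1.** *Suppose $F$ fits $p$ and $|F|\le KN$. Put $\Delta=\sum_z|mN_z-n_z|$. Then $|E_F|\le m|F|$ and*

$$\big|G_\delta(X(E_F))-mG_\delta(X_F)\big|\le C\delta^{-3/2}\big(n/q+\sqrt{n\Delta}\big).$$

*Proof.* The edge count is immediate. Let $Y$ be the Gramian of the disjoint union of the copies, with each vertex placed at the position of its assigned node. Lemma 3(1) gives

$$|G_\delta(Y)-mG_\delta(X_F)|\le C\delta^{-3/2}n/q.$$

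Call a node *regular* if exactly one vertex is assigned to it. Because the assignment is cyclic, at most $\Delta$ nodes are not regular, and at most $2\Delta$ vertices are assigned to such nodes.

The edges of $E_F$ at a regular node correspond bijectively to the edges at its unique preimage, because the assignment is injective on that copy. Hence the principal submatrix of $X(E_F)$ on the regular nodes equals the principal submatrix of $Y$ on their preimages.

Both full matrices have trace at most $8dKn$. Apply Lemma 3(2) to each, with $t\le2d\Delta$, and use $\Delta\le2n$. □

### 3.4 Removing the Regularization

The set $E_F$ need not be rigid. To repair it, we replace the artificial term $\delta I$ by a small multiple of an actual Gramian. Define the *backbone* weights

$$b_e=\begin{cases}1,&e\cap H\ne\emptyset,\\ 1/n,&\text{otherwise},\end{cases}$$

and let $B=X(b)$. Then $|b|\le(d+2)n$. Lemma 4 in the Appendix gives a constant $c=c(d,\theta)\in(0,1]$ such that

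$$u^\top Bu\ge c\|u\|^2\ \text{ if } u_h=0\text{ for all }h\in H,\qquad \lambda_\rho(B)\ge c/\sqrt n. \tag{4}$$

The second bound matters in case A, where a single eigenvalue of order $1/n$ would already contribute a cost of order $n$.

For an integer $a\ge16d$, put $\gamma=2^{-a^2}$. Define $\mathrm{Repair}(E,a)=\mathrm{Round}(x,a)$, where $x_e=1$ for $e\in E$ and $x_e=\gamma b_e$ otherwise. These weights are rigid by (4).

**Proposition 2.** *Let $\delta=c\gamma$ and $n\ge\delta^{-4}$. Suppose $|E|\le Kn$ and $G_\delta(X(E))\le Kn$. Then $S=\mathrm{Repair}(E,a)$ is rigid and satisfies*

$$J(S)\le G_\delta(X(E))+Cn/a,\qquad |S|\le|E|+Cn/a,$$

*where $C$ does not depend on $a$.*

*Proof.* Write $M=X(x)$ and $k=d(d+1)$, so that $\rho=dn-k/2$. Comparing weights gives

$$M\succeq\gamma B,\qquad (1+\gamma)M\succeq X(E)+\gamma B.$$

*Cost of the weights.* Let $1\le i\le dn-k$. The span of the top $i+k$ eigenvectors of $X(E)$ meets the subspace $\{u:u_h=0\text{ for all }h\in H\}$ in dimension at least $i$. By (4) and the min-max principle,

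$$(1+\gamma)\lambda_i(M)\ge\lambda_{i+k}(X(E))+\delta.$$

The remaining $k/2$ nonzero eigenvalues of $M$ are at least $\delta/\sqrt n$. By (1), together they contribute at most $k\sqrt n/\delta$ to $J(x)$.

The factor $1+\gamma$ costs at most $\gamma dn$ in case D and $\gamma Kn$ in case A. The first $k$ terms of $G_\delta(X(E))$ have total absolute value at most $k/\delta+\sqrt{8dkKn}$. Since $\sqrt n/\delta\le\gamma n$, we obtain

$$J(x)\le G_\delta(X(E))+C\gamma n\le Cn. \tag{5}$$

*Size of the weights.* Let $\nu$ be the number of nonzero eigenvalues of $M$ below $\sqrt\gamma$. By (1), (3) and (5),

$$\tfrac12\nu\log(1/\gamma)\le J(x)+\operatorname{tr}M\le Cn.$$

Thus $\nu\le Cn/a^2$. For orthonormal eigenvectors $v_i$ of $M$,

$$\gamma\operatorname{tr}(BM^\dagger)=\sum_{i\le\rho}\frac{\gamma\,v_i^\top Bv_i}{\lambda_i(M)}\le\nu+\sqrt\gamma\operatorname{tr}B.$$

Here the $\nu$ terms with small eigenvalues are each at most $1$, because $\gamma B\preceq M$. It follows that

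$$\mu(x)\le|E|+\gamma|b|+\gamma\operatorname{tr}(BM^\dagger)\le|E|+Cn/a^2. \tag{6}$$

*Rounding.* Lemma 1, (5) and (6) give

$$J(S)+a|S|\le G_\delta(X(E))+a|E|+Cn/a.$$

Since $S\supseteq E$, the cost bound follows. By (3), the same inequality gives $(a-8d)|S|\le a|E|+Cn$. Since $a\ge16d$ and $|E|\le Kn$, the size bound follows. □

### 3.5 Asymptotic Optimality

Algorithm 1 tries every sufficiently small template. It does not need to know $\theta$, $c$ or $\delta$.

**Algorithm 1.** Rigid Network Construction by Replication

1. Find the hubs and normalize $p$ as in Section 3.2. Set $Q=\lfloor\sqrt{\log_2n}\rfloor$.
2. Start a list of candidates with $\mathrm{Prune}(\mathrm{Round}(b,16d))$.
3. If $\kappa\ge45\rho$, add the output of Theorem 1 with $\varepsilon=\sqrt{5\rho/\kappa}$.
4. For every integer $a$ with $16d\le a\le Q$, and every template $F$ that fits $p$ and has resolution and vertex count at most $Q$, add $\mathrm{Prune}(\mathrm{Repair}(E_F,a))$.
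5. Return a candidate of least cost.

**Theorem 2.** *Fix $d\ge2$. On every instance of Problem 1, Algorithm 1 runs in deterministic polynomial time and returns a rigid set of at most $\kappa$ edges. Moreover:*

1) *In case D, there is a sequence $\varepsilon_n\to0$, depending only on $d$, such that the efficiency is at least $1-\varepsilon_n$ on every instance with $n$ nodes.*

2) *In case A, for each $\theta>0$ there is a sequence $\varepsilon_n\to0$, depending only on $d$ and $\theta$, such that the efficiency is at least $1-\varepsilon_n$ on every instance with $n$ nodes, $\kappa\ge(d+\theta)n$ and $\omega(p)\ge\theta$.*

*Proof.* Step 4 has at most $Q^3Q^{dQ}2^{Q^2}=n^{1+o(1)}$ iterations, and its weights have $O(\log n)$ bits. Running time and feasibility follow from Theorem 1 and Lemmas 1 and 2.

Suppose that 1) or 2) fails. Then there are $\varepsilon>0$ and a sequence of normalized instances satisfying the relevant hypotheses, with $n\to\infty$, on which the efficiency is below $1-\varepsilon$. By Step 3 and Theorem 1, the ratio $\kappa/n$ is bounded along this sequence.

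*The optimum has linear size.* By (4), the matrix $B$ has at least $dn-d(d+1)$ eigenvalues that are at least $c$. Its other nonzero eigenvalues are at least $c/\sqrt n$. Hence $J(b)\le Cn$, and also $\mu(b)\le Cn$.

Lemma 1 and (3) now show that $S=\mathrm{Round}(b,16d)$ has $|S|\le Cn$ and $J(S)\le Cn$. By Lemma 2, its pruned version has cost at most a constant times $n$. In case A this uses $\kappa-\rho\ge\theta n$. Together with (3), this lets us fix $K$ such that

$$\kappa\le Kn,\qquad |J^*|\le(K-1)n$$

throughout the sequence.

In case A, the inequality between harmonic and arithmetic means also gives $J^*\ge\rho^2/(8d\kappa)$. So in either case there is a fixed $\eta>0$ such that the output $E_{\rm out}$ satisfies

$$J(E_{\rm out})\ge J^*+\eta n \tag{7}$$

throughout the sequence.

*Choice of a template.* Fix an integer $a\ge16d$, put $\delta=c2^{-a^2}$, and fix a resolution $q\ge a$. We specify $a$ and $q$ below. No constant $C$ depends on either of them.

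Pass to a subsequence along which $\kappa/n$, $J^*/n$ and the vector $(n_z/n)_z$ converge. Every sequence of nonnegative integers has a nondecreasing subsequence, and there are finitely many cells. We may therefore also assume that each $n_z$ is nondecreasing.

Select one instance, with $N\ge q$ nodes, far enough along that these three quantities differ from their values at every later instance by at most $q^{-2}$. For the vector we use the $\ell_1$ norm. Let $F$ be an optimal network for the selected instance, with each vertex labeled by its cell, and let $J_0^*$ be its cost.

The Gramian of this network at its original positions has $d(d+1)/2$ zero eigenvalues. Since $g$ is decreasing, Lemma 3(1) gives

$$G_\delta(X_F)\le J_0^*+\frac{d(d+1)}{2\delta}+C\delta^{-3/2}\frac Nq\le J_0^*+C\delta^{-3/2}\frac Nq. \tag{8}$$

*Replication.* Consider a later instance with parameters $n,\kappa,J^*$, where $n$ is sufficiently large in terms of $a$, $\delta$, $q$ and $N$. The template fits because the cell counts are nondecreasing. Since $Q\to\infty$, Step 4 examines the pair $(a,F)$. With $m=\lfloor n/N\rfloor$, we have

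$$\Delta\le N+\frac n{q^2}\le\frac{2n}{q^2},\qquad mJ_0^*\le J^*+KN+\frac n{q^2}.$$

Proposition 1 and (8) therefore give

$$G_\delta(X(E_F))\le J^*+C\delta^{-3/2}\frac nq,\qquad |E_F|\le\min\Big(Kn,\ \kappa+\frac n{q^2}\Big).$$

Choose $q$, in terms of $a$, so that $C\delta^{-3/2}/q\le1/a$. Then $G_\delta(X(E_F))\le J^*+n/a\le Kn$.

*Repair and pruning.* By Proposition 2, the set $S=\mathrm{Repair}(E_F,a)$ satisfies

$$J(S)\le J^*+Cn/a,\qquad |S|\le\kappa+Cn/a.$$

Apply Lemma 2 with $j\le Cn/a$. In case D, the bound $\binom{\kappa+j}{j}\le(e(\kappa+j)/j)^j$ shows that pruning adds at most $Cn(\log a)/a$ to the cost. In case A, it adds at most $Cn/a$, because $\kappa-\rho\ge\theta n$ and $J(S)\le Cn$. Consequently

$$J(E_{\rm out})\le J^*+Cn\,\frac{\log a}{a}.$$

The constant depends only on $d$, $\theta$ and $K$. Choosing $a$ with $C(\log a)/a<\eta$ contradicts (7). □

**Corollary 1.**

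1) *For fixed $d$ and every $\varepsilon>0$, there exists a deterministic polynomial-time algorithm with D-efficiency at least $1-\varepsilon$ on all instances of Problem 1. For each fixed $\theta$, the same holds for A-efficiency on the instances of Theorem 2(2).*

2) *In case D, write $f_2=-J$. Let $E_1$ be any rigid set of $\rho$ edges, and let $\Gamma$ be the largest gain in $f_2$ obtainable by extending $E_1$ to $\kappa$ edges. The output of Algorithm 1, which need not contain $E_1$, satisfies*

$$f_2(E_{\rm out})-f_2(E_1)\ge\Gamma-o(n).$$

*Proof.* For 1), take $n_0$ such that $\varepsilon_n\le\varepsilon$ for all $n\ge n_0$. Use exhaustive search when $n<n_0$ and Algorithm 1 otherwise.

For 2), note that $f_2(E_1)+\Gamma\le-J^*$, whereas $f_2(E_{\rm out})\ge-J^*+\rho\log(1-\varepsilon_n)$. □

Part 2) replaces the bound $(1-1/e)\Gamma$ of [1] by $(1-o(1))\Gamma$ whenever $\Gamma=\Omega(n)$. Adding the greedy network to the candidate list preserves the old bound in all other cases. Part 1) is an existence statement, since our proof does not compute $n_0$ from $\varepsilon$.

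## 4 Conclusion

When all pairs are admissible and the dimension is fixed, rigid network design with the determinant metric can be approximated arbitrarily well in polynomial time. Unless P = NP, this is impossible for general D-optimal design [10]. Arbitrarily good approximation is also possible for the trace of the pseudoinverse, given linear slack in the budget and a configuration bounded away from flat.

We leave three questions open. The first is whether the two extra hypotheses in case A can be removed. The second is what can be achieved when some edges are prescribed or forbidden. The third is whether $\varepsilon_n$ admits an explicit bound. For Alon's compactness statement no computable bound exists [12], which suggests that a rate would require more of the geometry of optimal networks.

## Appendix

**Lemma 4.** *Under (2), there is $c=c(d,\theta)\in(0,1]$ such that:*

1) *$u^\top Bu\ge c\|u\|^2$ whenever $u_h=0$ for all $h\in H$;*

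2) *$u^\top Bu\ge c\,n^{-1/2}\operatorname{dist}(u,T)^2$ for all $u$.*

*Proof.* Write $s_{ij}=(p_i-p_j)^\top(u_i-u_j)$ and $W=u^\top Bu$.

For 1), we have $(p_{h_l}-p_{h_0})^\top u_i=s_{ih_0}-s_{ih_l}$ for $l=1,\dots,d$. The matrix of this linear system has bounded entries and determinant at least $\theta$ in absolute value. Hence $\|u_i\|^2\le C\sum_{h\in H}s_{ih}^2$. Summing over $i\notin H$ proves 1).

For 2), we show first that $u$ is close to an affine motion and then that this motion is close to $T$.

*Choice of an origin.* The definition of $b$ gives

$$\sum_i\sum_{h\in H}s_{ih}^2\le2W,\qquad \sum_{i,j}s_{ij}^2\le2nW.$$

By averaging, there is a node $o$ with

$$\sum_{h\in H}s_{oh}^2+\frac1n\sum_js_{oj}^2\le\frac{4W}{n}.$$

Translate $p$ and subtract a constant vector from all $u_i$, so that $p_o=u_o=0$. This changes neither the $s_{ij}$ nor $\operatorname{dist}(u,T)$, and now $\|p_i\|\le2\sqrt d$. Put

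$$t_{ij}=s_{oi}+s_{oj}-s_{ij}=p_i^\top u_j+p_j^\top u_i.$$

The preceding bounds imply

$$\sum_i\sum_{h\in H}t_{ih}^2\le CW,\qquad \sum_{i,j}t_{ij}^2\le CnW. \tag{9}$$

*Approximation by a linear motion.* Some barycentric coordinate of $p_o$ with respect to the hubs is at least $1/(d+1)$. Remove that hub to obtain a set $H'$. The vectors $p_h$, $h\in H'$, then have determinant at least $\theta/(d+1)$ in absolute value, so they form a basis with bounded inverse.

Define the $d\times d$ matrix $L$ by $L^\top p_h=-u_h$ for $h\in H'$, and put $w_i=u_i-Lp_i$. Then $p_h^\top w_i=t_{ih}$ for $h\in H'$. By (9),

$$\sum_i\|w_i\|^2\le CW. \tag{10}$$

Let $Z=(L+L^\top)/2$. For all $i,j$,

$$2p_i^\top Zp_j=t_{ij}-p_i^\top w_j-p_j^\top w_i.$$

Use this identity first for $i,j\in H'$ and then for all $i,j$. With (9) and (10), it gives

$$\|Z\|_F^2\le CW,\qquad \sum_{i,j}(p_i^\top Zp_j)^2\le CnW. \tag{11}$$

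*Subtracting a rotation.* Choose orthonormal coordinates in which $\sum_ip_ip_i^\top$ is diagonal, with entries $m_1\ge\dots\ge m_d$. The second sum in (11) then equals $\sum_{k,l}Z_{kl}^2m_km_l$.

Let $U$ be the upper triangular matrix with symmetric part $Z$. For $k\le l$ we have $|U_{kl}|\le2|Z_{kl}|$ and $m_l\le\sqrt{m_km_l}$. By the Cauchy–Schwarz inequality and (11),

$$\sum_i\|Up_i\|^2=\sum_{k\le l}U_{kl}^2m_l\le4\sum_{k,l}Z_{kl}^2\sqrt{m_km_l}\le4\|Z\|_F\Big(\sum_{k,l}Z_{kl}^2m_km_l\Big)^{1/2}\le C\sqrt n\,W.$$

The matrix $L-U$ is skew-symmetric, and $u_i-(L-U)p_i=Up_i+w_i$. Together with (10), this gives $\operatorname{dist}(u,T)^2\le C\sqrt n\,W$. □

## References

[1] I. Shames and T. H. Summers, "Rigid network design via submodular set function optimization," *IEEE Trans. Netw. Sci. Eng.*, vol. 2, 2015, doi:10.1109/TNSE.2015.2480247.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

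[3] T. Summers, I. Shames, J. Lygeros, and F. Dörfler, "Correction to 'Topology design for optimal network coherence'." [Online]. Available: personal.utdallas.edu/~tyler.summers/papers/ECC_Correction.pdf

[4] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. ACM Symp. Theory Comput.*, 2015, arXiv:1412.0036.

[5] M. Singh and W. Xie, "Approximation algorithms for D-optimal design," *Math. Oper. Res.*, vol. 45, pp. 1512–1534, 2020.

[6] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, vol. 47, pp. 847–877, 2022.

[7] L. C. Lau, R. Wang, and H. Zhou, "Experimental design using interlacing polynomials," arXiv:2410.11390, 2024.

[8] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, vol. 186, pp. 439–478, 2021. Theorem numbering as in arXiv:1711.05174.

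[9] L. C. Lau and H. Zhou, "A local search framework for experimental design," *SIAM J. Comput.*, vol. 51, pp. 900–951, 2022.

[10] M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer, "On largest volume simplices and sub-determinants," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2015, pp. 315–323.

[11] L. Lovász, "Very large graphs," arXiv:0902.0132, 2009.

[12] C. Lyons, G. Terlov, and Z. Vidnyánszky, "The ineffectiveness of the regularity lemma for bounded degree graphs," arXiv:2505.06215, 2025.

[13] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," arXiv:1906.04133, 2019.

[14] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, pp. 349–359, 2007.

[15] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 1464–1499, 2013.

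[16] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, pp. 50–59, 1960.
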